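# A NORMAL FORM FOR THE GRAVES THEOREM IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let a function between Banach spaces be strictly differentiable at a point, with surjective derivative. We prove that near this point it becomes equal to its linearization after a homeomorphic change of the unknown which is tangent to the identity. The kernel of the derivative need not be complemented, and the spaces need not be separable or reflexive. In particular, every regular level set of a $C^1$ function between Banach spaces is a topological manifold. A global version holds for sufficiently small Lipschitz perturbations of a surjective operator with infinite-dimensional kernel. The proof starts from two parametrizations of the set of geometrically convergent Newton sequences.

**Keywords:** Graves theorem, Lyusternik theorem, Newton sequences, uncomplemented kernel, nonseparable Banach space.

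**AMS subject classification:** 47J07, 58C15, 49J53, 57N20.

## 1 The Graves theorem and the normal form

Throughout, $X$ and $Y$ are real Banach spaces, $A:X\to Y$ is a bounded linear surjection, and $K=\operatorname{Ker}A$. We fix $M>0$ such that each $y\in Y$ has a preimage under $A$ of norm at most $M\|y\|$. Closed balls are denoted by $B_r(x)$, and $B_r=B_r(0)$. We consider functions $f$ satisfying

$$\|f(x')-f(x'')-A(x'-x'')\|\le\delta\|x'-x''\|. \tag{1}$$

**Theorem 1.1** *(Graves [11]). If $f(0)=0$ and (1) holds on $B_r$ with $M\delta<1$, then $f(B_r)$ contains the ball of radius $(M^{-1}-\delta)r$ about the origin.*

When $K$ is complemented and $\delta$ is small, much more is true: by the inverse function theorem, $f$ is the operator $A$ written in other coordinates. The merit of the Graves theorem is that it needs no complement, but it only asserts that solutions exist. We show that the stronger conclusion needs no complement either.

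**Theorem 1.2** *There is an absolute constant $C$ with the following property. Let $K$ be infinite-dimensional and let $f:X\to Y$ satisfy (1) on $X$ with $M\delta<10^{-3}$. Then there is a homeomorphism $h$ of $X$ onto itself such that, for all $x\in X$,*

$$f(h(x))=Ax\qquad\text{and}\qquad \|h^{\pm1}(x)-x\|\le CM\|f(x)-Ax\|. \tag{2}$$

Recall that $f$ is *strictly differentiable* at $0$ with derivative $A$ if, for each $\delta>0$, (1) holds near $0$. This is the case for $C^1$ functions.

**Theorem 1.3** *Let $f(0)=0$ and let $f$ be strictly differentiable at $0$ with surjective derivative $A$. Then there is a homeomorphism $h$ between two neighborhoods of $0$ in $X$ such that $f(h(x))=Ax$ and $h(x)=x+o(\|x\|)$.*

Proof. Restrict $g=f-A$ to a small ball and compose it with the radial retraction onto that ball. We may thus assume that $g$ is defined on $X$ and that its Lipschitz constant is as small as we wish. If $K$ is infinite-dimensional, apply Theorem 1.2. Otherwise $A$ has a bounded linear right inverse $T$. Then $f=A(I+Tg)$, and we take $h=(I+Tg)^{-1}$, which exists and is Lipschitz by the contraction principle. In both cases $\|h(x)-x\|=O(\|g(x)\|)=o(\|x\|)$. □

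Thus, near the origin, $h$ carries $A^{-1}(D)$ onto $f^{-1}(D)$ for all sets $D\subset Y$ at once. For $D=\{0\}$ we get a chart from $K$ to $f^{-1}(0)$ which is tangent to the identity. So the set whose tangent space is computed in the Lyusternik theorem [19] is a topological manifold. If $F(p,x)$ is a $C^1$ function of two Banach variables with $F(0,0)=0$ and $\nabla_xF(0,0)$ onto, we may apply Theorem 1.3 to $(p,x)\mapsto(p,F(p,x))$. This gives an implicit function theorem which parametrizes all nearby solutions, one-to-one and continuously in $p$. These statements hold, for instance, in $L^\infty$, in $W^{1,\infty}$ and in Hölder spaces.

Earlier results without a complement include the continuous selection theorems in [2, 7, 9] and Ricceri's theorem [23], which shows that the solution sets in Theorem 1.2 are absolute retracts. An and Neeb [1] identify a zero set with the image of a given function under an exactness assumption. Fibration theorems such as those in [12] assume complemented kernels.

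Our starting point is Dontchev's idea [6] of treating the set of all Newton sequences as a subset of a sequence space. In Section 2 we use this set to linearize $f$ after adding dummy variables. We remove these variables in Section 5 by a parametric version of Toruńczyk's method [25]; see also [5] and, for compact fibers, [26]. The method requires a general position property of the fibers of $f$. Establishing this property with no assumption on the spaces is the main difficulty, and it occupies Sections 3 and 4.

**Remark 1.1** In general $h$ cannot be bi-Lipschitz, even for quadratic $f$. The example comes from complex interpolation, as in [17]. Let $\mathcal F$ be the Calderón space of the couple $(\ell_{4/3},\ell_4)$ on the strip $0\le\operatorname{Re}z\le1$, and let $T$ be multiplication by $\varphi(z)=\tan(\frac\pi2(z-\frac12))$. For real $|t|<1$ the operator $T-t$ is bounded below, and its range consists of the functions vanishing at $\varphi^{-1}(t)$. Hence $T^*-t$ is onto, with kernel $\ell_{p(t)}$, where $p(t)=2$ exactly when $t=0$. For $f(t,x)=(t,T^*x-tx)$, a bi-Lipschitz $h$ would embed a ball of $\ell_2$ into some reflexive $\ell_p$ with $p\ne2$. Differentiation [3, Chapters 6 and 7] would give a linear embedding, which does not exist.

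We use the following known results.

**(T1)** A bounded linear surjection with constant $M$ has, for each $M'>M$, a continuous right inverse $\sigma$ with $\|\sigma(y)\|\le M'\|y\|$ [2, 21].

**(T2)** A continuous function from a closed subset of a metrizable space into a convex subset of a Banach space extends to the whole space with values in that subset. Every open cover of a metrizable space has an open refinement which is both locally finite and a countable union of discrete families. The cover is also refined by the unit balls of some compatible metric. See [4, 8].

**(T3)** Infinite-dimensional Banach spaces of the same density are homeomorphic [25]. For infinite $\kappa$, the closed unit ball and the unit sphere of $\ell_1(\kappa)$ are homeomorphic to $\ell_1(\kappa)$ [4].

**(T4)** A reflexive space $K$ has a biorthogonal system whose vectors span a dense subspace [14]. If $K$ is not reflexive, there are $v_n\in K$ and $\psi_m\in K^*$ with $\|v_n\|\le1$ and $\|\psi_m\|\le2$ such that $\psi_m(v_n)$ equals $1$ for $m\le n$ and $0$ for $m>n$ [15].

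**(T5)** If $K$ contains an isomorphic copy of $\ell_1$, it contains vectors $e_m$ with $\|e_m\|\le1$ and $\|\sum a_me_m\|\ge\frac12\sum|a_m|$ [16]. Otherwise, by a theorem of Bourgain (see [22] for a proof), each bounded sequence in $K^*$ has a weak* convergent sequence of successive convex blocks.

We also use partitions of unity without comment: a bound which can be met locally by a constant can be met by a continuous function.

## 2 The space of Newton sequences

From now on the assumptions of Theorem 1.2 are in force, and $g=f-A$. By (T1), after multiplying the norm of $Y$ by a number slightly larger than $M$, we may assume that $\delta\le10^{-3}$ and that $A$ has a continuous right inverse $\sigma$ with $\|\sigma(y)\|\le\|y\|$.

The iteration of Graves is the modified Newton method

$$y=f(x_{n-1})+A(x_n-x_{n-1}),\qquad n\ge1. \tag{3}$$

If we start from $x$ and take the steps $\sigma(y-f(x_{n-1}))$, the norm of the residual is multiplied by at most $\delta$ at each step. The limit $R(y,x)$ is therefore continuous in $(y,x)$, and

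$$f(R(y,x))=y,\qquad \|R(y,x)-x\|\le2\|y-f(x)\|. \tag{4}$$

For $k\in K$ put $x\oplus k=R(f(x),x+k)$. When $f(x)=f(x')$, put $[x,x']_\theta=R(f(x),x+\theta(x'-x))$ for $0\le\theta\le1$. This is a path from $x$ to $x'$ in their common fiber. From (1) and (4),

$$\|(x\oplus k)-x-k\|\le\|k\|/500,\qquad \|[x,x']_\theta-x\|\le2\|x'-x\|. \tag{5}$$

Let $\mathcal X$ be the Banach space of sequences $\{x_n\}$ in $X$ with $x_0=0$ and $2^n(x_n-x_{n-1})\to0$, normed by $\sup2^n\|x_n-x_{n-1}\|$. Equivalently, $x_0=0$ and $2^n(x_n-x)\to0$ for some $x$, and an equivalent norm is $\sup_{n\ge0}2^n\|x_n-x\|$. Let $\mathcal N\subset Y\times\mathcal X$ be the set of pairs $(y,\{x_n\})$ satisfying (3). Let $\mathcal K$ be the space of sequences $\{k_n\}_{n\ge1}$ in $K$ with $2^nk_n\to0$, normed by $\sup2^n\|k_n\|$.

**Theorem 2.1** *The maps $(y,\{x_n\})\mapsto y$ and $(y,\{x_n\})\mapsto\lim x_n$ are the first components of homeomorphisms of $\mathcal N$ onto $Y\times\mathcal K$ and $X\times\mathcal K$, respectively.*

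Proof. Put $d_n=x_n-x_{n-1}$ and $k_n=d_n-\sigma(Ad_n)$. Then $k_n\in K$ and $\|k_n\|\le(1+\|A\|)\|d_n\|$. Conversely, $y$ and $\{k_n\}\in\mathcal K$ determine a unique solution of (3) through $d_n=k_n+\sigma(y-f(x_{n-1}))$. It lies in $\mathcal X$ because

$$\|d_n\|\le\|k_n\|+\delta\|d_{n-1}\|,\qquad n\ge2.$$

Next put $x=\lim x_n$ and $e_n=x_n-x$. Then (3) says that $y=f(x)$ and $Ae_n=g(x)-g(x+e_{n-1})$. Put $k_n'=e_n-\sigma(Ae_n)$, so that $k'_n\in K$ and $\|k_n'\|\le(1+\|A\|)\|e_n\|$. Conversely, $x$ and $\{k_n'\}\in\mathcal K$ determine an element of $\mathcal N$ through $e_0=-x$ and $e_n=k_n'+\sigma(g(x)-g(x+e_{n-1}))$, since

$$\|e_n\|\le\|k_n'\|+\delta\|e_{n-1}\|.$$

In each of these four correspondences, every term of the output is continuous in the input. The estimates show that the weighted tails of the output are uniformly small when the input ranges over a compact set. Hence all four are continuous. □

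This is an explicit parametric counterpart of Toruńczyk's factor theorem [24].

A *space over $Y$* is a metrizable space $Q$ with a continuous function $\beta:Q\to Y$. A product of $Q$ with an auxiliary space lies over $Y$ through its first factor. **All maps, embeddings and homotopies between spaces over $Y$ are understood to be continuous and to preserve $\beta$.**

Let $\kappa$ be the density of $K$ and let $L=\ell_1(\kappa)$. A space over $Y$ is *flat* if it is homeomorphic to an open subset of $Y\times L$. A flat space also has a closed embedding into $Y\times L$: adjoin the reciprocal of the distance to the complement as a new coordinate.

We regard $X$ as a space over $Y$ through $f$. By Theorem 2.1 and (T3),

$$X\times L\ \text{ is homeomorphic over }Y\text{ to }\ Y\times L. \tag{6}$$

In particular, the fibers of $f$ have density at most $\kappa$. We fix an open set $E\subset X$. By (6), $E\times L$ is flat.

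## 3 Escape to infinity

A *gauge* is a function $\varepsilon:E\to(0,1]$ with Lipschitz constant $10^{-3}$ such that $\varepsilon(x)\le10^{-3}\operatorname{dist}(x,X\setminus E)$. There is a gauge below every positive continuous function. Given an open cover of $E$, there is a gauge such that the balls $B_{100\varepsilon(x)}(x)$ refine the cover.

A map $p':Q\to E$ is *$\varepsilon$-close* to $p:Q\to E$ if $\|p'(q)-p(q)\|\le\varepsilon(p(q))$ for all $q$. A property is *attainable* if, for every $p$ and every gauge $\varepsilon$, some map $\varepsilon$-close to $p$ has it.

Let $\mathcal U$ be a family of subsets of $Q$ which is closed under taking subsets. We call $p$ a *$\mathcal U$-map* if each point of $E$ has a neighborhood whose preimage belongs to $\mathcal U$. The following rules are standard, cf. [25].

**(a)** If $p$ is a $\mathcal U$-map, so is every map $\varepsilon$-close to it, for a suitable gauge. Take the gauge associated with the cover by the neighborhoods in the definition.

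**(b)** Let $p:Q\to E$ be a map, let $\gamma=c\,\varepsilon\circ p$ with $0<c\le100$, and let $p'$ be a map on a closed subset of $Q$ with $\|p'-p\|\le\gamma$. Then $p'$ extends to $Q$ with $\|p'-p\|\le2\gamma$. Indeed, extend $w=(p'-p)/\gamma$ with values in the convex set $\{\|w\|\le1,\ \|Aw\|\le\delta\}$, and take $R(\beta,p+\gamma w)$.

**(c)** If $p_{n+1}$ is $\varepsilon_n$-close to $p_n$ and $\varepsilon_{n+1}\le\varepsilon_n/2$, then $p_n$ converges uniformly to a map into $E$ which lies within $3\varepsilon_n\circ p_n$ of each $p_n$. If $p_n$ is a $\mathcal U_n$-map and the gauges are successively chosen small enough, the limit is therefore a $\mathcal U_n$-map for every $n$.

In particular, countably many attainable properties of this type can be attained together.

**Theorem 3.1** *Let $Q$ be a space over $Y$ and let $t:Q\to[0,\infty)$ be continuous. The following property of a map $Q\to E$ is attainable: each point of $E$ has a neighborhood on whose preimage $t$ is bounded.*

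We first prove a Riesz lemma with a parameter.

**Lemma 3.1** *Let $K'$ be a closed infinite-dimensional subspace, of density $\lambda$, of a Banach space $X'$. Let $(D_j)_{j\in J}$ be a locally finite family of closed subsets of a metrizable space $Q$, and let each $H_j\subset X'$ be spanned by fewer than $\lambda$ vectors. Then there is a continuous $v:Q\to K'$ such that $\|v\|\le1$ and $\operatorname{dist}(v(q),H_j)\ge1/3$ for $q\in D_j$.*

Proof. Take a $\frac1{20}$-net of $H_j\cap B_2$ with fewer than $\lambda$ points. For each net point $z$ choose $z'\in K'$ with $\|z-z'\|\le\operatorname{dist}(z,K')+\frac1{20}$, and let $H_j'$ be the span of these $z'$. If $v\in K'\cap B_1$ and $\operatorname{dist}(v,H_j)<1/3$, then $\operatorname{dist}(v,H'_j)<\frac23+\frac3{20}<0.9$.

For finite $s\subset J$ let $H_s'$ be the closed span of the $H_j'$ with $j\in s$, and put

$$G_s=\{v\in K':\ \|v\|<1,\ \operatorname{dist}(v,H_s')>0.9\}.$$

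The quotient $K'/H_s'$ is infinite-dimensional, so $G_s\ne\emptyset$. Moreover, each compact subset of $G_s$ can be contracted in $G_s$. To see this, suppose that it lies in $B_a$, where $0.9<a<1$. By (T1), take a continuous section of the quotient map which sends the ball of radius $a$ into the open unit ball. Move each point along a segment to the lift of its class, and then move the classes radially to the sphere of radius $a$. A compact subset of this sphere omits a point, and hence contracts in the sphere.

For finite sets $s\subset s'\subset J$, let $F_{s,s'}$ be the cube of functions $J\to[0,1]$ which equal $1$ on $s$ and $0$ outside $s'$. By induction on dimension, define a function $V$ on the union of these cubes which is continuous on each cube and satisfies $V(F_{s,s'})\subset G_s$. This is possible because the faces of $F_{s,s'}$ have already been sent into $G_s$.

Choose continuous $a_j:Q\to[0,1]$ with $a_j=1$ on $D_j$ and with locally finite supports. Then $v(q)=V((a_j(q))_j)$ has the required properties. □

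Proof of Theorem 3.1. Let $p$ and $\varepsilon$ be given, and write $\varepsilon_q=\varepsilon(p(q))$. We use maps of the form

$$p'(q)=p(q)\oplus\varepsilon_qv(q),\qquad v:Q\to K\cap B_2\ \text{continuous}. \tag{7}$$

They satisfy $\|p'(q)-p(q)\|\le3\varepsilon_q$, which suffices since $\varepsilon$ is arbitrary. We must exclude sequences with

$$t(q_l)\to\infty,\qquad p'(q_l)\to x\in E. \tag{8}$$

Along such a sequence, $\varepsilon_{q_l}$ eventually differs from $\varepsilon(x)$ by at most one percent.

*Case 1: $K$ is not reflexive.* We first find functionals $\varphi_m\in X^*$ of norm at most $4$ which tend to zero pointwise on $K$, and a continuous path $w:[1,\infty)\to K\cap B_2$, with the following property. Here $\Phi(x)=\limsup_m\varphi_m(x)$.

$(*)$ Given $x\in X$, $n$ and $\eta>0$, for all sufficiently large $s$ there is $m\ge n$ with $\varphi_m(w(s))\ge1$ and $\varphi_m(x)>\Phi(x)-\eta$.

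Suppose that $K$ contains $\ell_1$, and take $e_m$ from (T5). We use a device familiar from proofs of the Josefson–Nissenzweig theorem, cf. [13]. Since $L^\infty[0,1]$ is injective, there is an operator $T:X\to L^\infty[0,1]$ of norm at most $2$ which sends $e_m$ to the Rademacher function $r_m$. Put $\varphi_m(x)=\int r_mTx$. Then $\varphi_m\to0$ pointwise on $X$, and $(*)$ holds for

$$w(s)=\sum_m\min\{1,(2-2|s-m|)_+\}\,e_m$$

with $m$ an integer nearest to $s$.

Suppose that $K$ does not contain $\ell_1$, and take $v_n$ and $\psi_m$ from (T4). By (T5), some convex blocks $\tilde\psi_m$ converge weak* to a functional $\psi$, and $\psi(v_n)=0$ for all $n$. Let $\varphi_m$ be a norm-preserving extension of $\tilde\psi_m-\psi$ to $X$, and let $w$ be the polygonal path with $w(n)=v_n$. For each $m$ we have $\varphi_m(w(s))=1$ for all large $s$. This gives $(*)$.

The functions $\varphi_m$ and $\Phi$ are $4$-Lipschitz. So $(*)$ yields a continuous function $s(q)$ such that, for each $q$, some $m\ge t(q)$ satisfies

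$$\varphi_m(w(s(q)))\ge1,\qquad\varphi_m(p(q))>\Phi(p(q))-\varepsilon_q/10.$$

Take $v(q)=w(s(q))$ in (7). Translation by an element of $K$ does not change $\Phi$. Hence, by (5),

$$\varphi_m(p'(q))-\Phi(p'(q))\ge\left(1-\tfrac1{10}-\tfrac{16}{500}\right)\varepsilon_q\ge\varepsilon_q/2 .$$

Now (8) would imply $\limsup_m\varphi_m(x)\ge\Phi(x)+\varepsilon(x)/4$, contrary to the definition of $\Phi$. (The comparison with an upper limit is suggested by Lindenstrauss's retraction of $\ell_\infty$ onto $c_0$ [18].)

*Case 2: $K$ is reflexive.* The biorthogonal system in (T4) has $\kappa$ elements. Split it into countably many parts of size $\kappa$, let $W_n$ be the closed span of the first $n$ parts, and put $W_0=\{0\}$. Each $W_n/W_{n-1}$ carries a biorthogonal system of size $\kappa$, so it is infinite-dimensional and has density $\kappa$.

By (a) and (b), we may treat separately the two closed sets on which $t$ lies in $\bigcup_n[2n-2,2n-1]$ and in $\bigcup_n[2n-1,2n]$. We therefore assume that $Q$ is a discrete union of closed sets $Q_n$, $n\ge1$, on each of which $t$ is bounded.

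For $k\ge1$ take a locally finite closed cover $(V_{ki})_i$ of $Y$ by sets of diameter at most $2^{-k}/400$, and put

$$D_{ki}=\{q:\ 2^{-k}\le\varepsilon_q\le2^{-k+1},\ \beta(q)\in V_{ki}\}.$$

By (4), $p(D_{ki})$ lies within $2^{-k}/200$ of a single fiber of $f$, whose density is at most $\kappa$. So there are points $x_{ki\alpha}$, $\alpha<\kappa$, and a locally finite closed cover $(D_{ki\alpha})_\alpha$ of $D_{ki}$ such that $\|p(q)-x_{ki\alpha}\|\le\varepsilon_q/100$ on $D_{ki\alpha}$.

Apply Lemma 3.1 on $Q_n$ to $W_n/W_{n-1}\subset X/W_{n-1}$, and lift the result by (T1). We obtain $v:Q_n\to W_n\cap B_2$ with

$$\operatorname{dist}\big(v(q),\ W_{n-1}+\operatorname{span}\{x_{ki\alpha'}:\alpha'\le\alpha\}\big)\ge1/3,\qquad q\in Q_n\cap D_{ki\alpha}. \tag{9}$$

Suppose that (8) holds. Since $\beta(q_l)\to f(x)$, we can pass to a subsequence with $q_l\in Q_{n_l}\cap D_{ki\alpha_l}$, where $k$ and $i$ are fixed, $n_l$ is strictly increasing, and the ordinals $\alpha_l$ are nondecreasing. For large $l'<l$, (5) and (9) give

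$$\|p'(q_l)-p'(q_{l'})\|\ge\frac{\varepsilon_{q_l}}3-\Big(\frac1{100}+\frac1{250}\Big)(\varepsilon_{q_l}+\varepsilon_{q_{l'}})\ge\frac{\varepsilon(x)}4,$$

which contradicts (8). □

## 4 General position

**Theorem 4.1** *If $Q$ has a closed embedding into $Y\times L$, then being a closed embedding of $Q$ into $E$ is attainable.*

Call a space over $Y$ *thin* if it is homeomorphic to a closed subset of $Y\times T$ with $T$ compact. On a thin space, $\beta$ is a closed function with compact fibers, and every map into $E$ has closed image.

**Lemma 4.1** *Let $\lambda\le\kappa$ be a cardinal and let $(C_\alpha)_{\alpha<\lambda}$ be a discrete family of closed thin subsets of $Q$. Then the property that the family $(p(C_\alpha))$ is discrete in $E$ is attainable.*

Proof. By (b) we may assume that $Q=\bigcup C_\alpha$. We use induction on $\lambda$.

Let $\lambda=2$. By Theorem 3.1, approximate $(q,t)\mapsto p(q)$ on $C_1\times[0,\infty)$ by a map $P$ such that $t$ is bounded on the preimage of a neighborhood of each point. As $C_0$ is thin, each $y\in Y$ has a neighborhood over which $t$ is bounded on $P^{-1}(p(C_0))$. Choose a continuous function $s\ge0$ on $Y$ such that $t<s\circ\beta$ on that set. Replace $p$ on $C_1$ by $P(q,s(\beta(q)))$. The two images are now disjoint and closed. The case of finite $\lambda$ follows by (a).

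Let $\lambda$ be infinite. We first attain the following weaker property:

$$\text{each point of }E\text{ has a neighborhood meeting fewer than }\lambda\text{ of the images}. \tag{10}$$

For countable $\lambda$ this is Theorem 3.1 with $t=\alpha$ on $C_\alpha$. Suppose that $\lambda$ is uncountable. Fix $p$ and $\varepsilon$, and write $\varepsilon_q=\varepsilon(p(q))$. Say that $D\subset Q$ has a *finite net* if there is a finite $T\subset X$ with $\operatorname{dist}(p(q),T)<\varepsilon_q/100$ on $D$.

By thinness, there is a continuous $t:Q\to[1,\infty)$ such that $C_\alpha\cap\beta^{-1}(B_{1/t(q)}(\beta(q)))$ has a finite net whenever $q\in C_\alpha$. Take locally finite closed covers $(V_{ni})_i$ of $Y$ by sets of diameter at most $1/(n+1)$. For $j=(n,i)$ put

$$D_j=\{q:\ n\le t(q)\le n+1,\ \beta(q)\in V_{ni}\}.$$

Each $C_\alpha\cap D_j$ has a finite net $T_{\alpha j}$.

Choose a closed subspace $K'\subset K$ of density $\lambda$, with a dense subset $\{k_\alpha:\alpha<\lambda\}$. Let $H_{\alpha j}$ be the span of all $k_{\alpha'}$ and $T_{\alpha'j}$ with $\alpha'\le\alpha$. Lemma 3.1 gives $v:Q\to K'\cap B_1$ with $\operatorname{dist}(v,H_{\alpha j})\ge1/3$ on $C_\alpha\cap D_j$. Define $p'$ by (7). Let $p''$ be $(\varepsilon/100)$-close to $p'$ and have the property in Theorem 3.1 for $t$. For $q\in C_\alpha\cap D_j$, (5) gives

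$$\operatorname{dist}(p''(q),H_{\alpha j})\ge0.3\,\varepsilon_q,\qquad \operatorname{dist}\Big(p''(q),\bigcup_{\gamma<\lambda}H_{\gamma j}\Big)\le0.03\,\varepsilon_q. \tag{11}$$

Each $x\in E$ has a neighborhood $O\subset B_{\varepsilon(x)/100}(x)$ whose preimage $U$ under $p''$ meets only finitely many $D_j$. On $U$, the number $\varepsilon_q$ differs from $\varepsilon(x)$ by at most one percent. If $U$ meets $D_j$, the second inequality in (11) gives $\gamma_j<\lambda$ such that all of $O$ lies within $0.1\,\varepsilon(x)$ of $H_{\gamma_jj}$. By the first inequality, $U\cap D_j$ misses every $C_\alpha$ with $\alpha\ge\gamma_j$. Thus $p''$ satisfies (10).

Now let $p$ satisfy (10). By (T2) there is a locally finite family of closed sets $F_b$, $b\in I_1\cup I_2\cup\cdots$, with the following properties: their interiors cover $E$, each subfamily $(F_b)_{b\in I_n}$ is discrete, and each $Q_b=p^{-1}(F_b)$ meets fewer than $\lambda$ of the $C_\alpha$. By (a), for every map sufficiently close to $p$, each point has a neighborhood whose preimage lies in one $Q_b$ and meets only finitely many of them.

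We make successive small modifications of $p$. At step $n$, apply the induction hypothesis to $(C_\alpha\cap Q_b)_\alpha$ separately for each $b\in I_n$, and extend by (b). After this step each point has a neighborhood with preimage $U$ such that, for every $b\in I_n$, the set $U\cap Q_b$ meets at most one $C_\alpha$. By (c) we can keep all these properties in the limit. The limit therefore sends the $C_\alpha$ to a discrete family. □

Proof of Theorem 4.1. The reduction to skeleta below follows [25]. Let $(\beta,\phi):Q\to Y\times L$ be a closed embedding, and let $\mathcal U_\eta$ consist of the sets $U$ with $\operatorname{diam}\phi(U)\le\eta$. Suppose that $p$ is a $\mathcal U_{1/n}$-map for all $n$. Then convergence of $p(q_l)$ in $E$ implies convergence of $q_l$, so $p$ is a closed embedding. By (c), it suffices to approximate a given $p$ by a $\mathcal U_\eta$-map.

By (6), $p=\Pi_0(\beta,\psi)$ for a map $\Pi_0:Y\times L\to X$ and a continuous $\psi:Q\to L$. Identify $L\oplus_1L$ with $L$ and put $w=(\psi,\phi)$. Then $p=\Pi(\beta,w)$ for a map $\Pi:Y\times L\to X$. Consider the closed set

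$$\hat Q=\{(y,w,t)\in Y\times L\times[1,\infty):\ |\operatorname{supp}w|\le t,\ \|w\|\le t,\ \operatorname{dist}(\Pi(y,w),X\setminus E)\ge1/t\}.$$

Replace each coordinate $a$ of $w(q)$ by $\operatorname{sign}(a)(|a|-\tau(q))_+$, where $\tau>0$ is continuous. The resulting $w'(q)$ is continuous and has at most $\|w(q)\|/\tau(q)$ nonzero coordinates. For small $\tau$ we have $\|w'-w\|\le\eta/3$, and $\Pi(\beta,w')$ is as close to $p$ as we wish. For a large continuous $t$, the map $(\beta,w',t)$ sends $Q$ into $\hat Q$. Its composition with any closed embedding $\hat Q\to E$ is a $\mathcal U_\eta$-map. So it is enough to prove the theorem for $\hat Q$.

*Properness.* Fix locally finite closed covers $\mathcal C_i$ of $L$ by sets of diameter at most $1/i$. Let $\hat Q_{km}$ be the part of $\hat Q$ on which $|\operatorname{supp}w|\le k$ and $t\le m$. Call a map *$i$-finite on $D$* if each point of $E$ has a neighborhood with preimage $U$ such that $w(U\cap D)$ meets only finitely many members of $\mathcal C_i$. We show by induction on $k$ that $i$-finiteness on $\hat Q_{km}$ is attainable, starting from $\hat Q_{-1,m}=\emptyset$.

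A map which is $i$-finite on $\hat Q_{k-1,m}$ is $i$-finite on an open set $W$ containing it. Indeed, near each point of $\hat Q_{k-1,m}$ the map varies by less than a prescribed gauge, and $w$ enters no new member of $\mathcal C_i$. The set $\hat Q_{km}\setminus W$ is a discrete union of at most $\kappa$ closed thin sets, one for each support of size $k$. On each of them $w$ has relatively compact range. Lemma 4.1 and (a) complete the induction.

Suppose that a map has all these properties, as well as the property in Theorem 3.1 for the coordinate $t$. If the images of $(y_l,w_l,t_l)$ converge in $E$, then $y_l$ converges, $t_l$ is bounded, and $\{w_l\}$ is totally bounded. So a subsequence converges in $\hat Q$.

*Injectivity.* Let $B\subset(\mathbb R\setminus\{0\})^k\times[1,\infty)$ be a compact box with rational vertices, and let $s\subset\kappa$ have $k$ elements. Let $C_{sB}\subset\hat Q$ be the set on which $\operatorname{supp}w=s$ and the nonzero coordinates of $w$, listed in order and followed by $t$, form a point of $B$. If $B$ and $B'$ are equal or disjoint boxes, possibly of different dimensions, the sets $C_{sB}$ and $C_{s'B'}$ form a discrete family of closed thin sets. There are countably many such families. Any two distinct points over the same $y$ lie in different members of one of them.

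By Lemma 4.1 and (c), we can separate all these families and attain the properness conditions at the same time. The resulting map is a closed embedding. □

Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $L$.

**Lemma 4.2** *For each gauge $\varepsilon$ there are a closed embedding $j:E\times\mathbb S\to E$, $\varepsilon$-close to the projection, and a map $F:E\times[0,1]\to E$ such that $\|F(x,t)-x\|\le t$ and, for every $t>0$, the closure of $F(E\times[t,1])$ misses the image of $j$.*

Proof. Start with the projection to $E$ of the disjoint union of $E\times\mathbb S$ and $E\times[0,1]$. At step $n$, use Theorem 4.1 and (b) to make the map a closed embedding on the union of $E\times\mathbb S$ and $E\times[1/n,1]$, without changing it on $E\times[0,1/(n+1)]$. Move points by at most $2^{-n}/(n+1)$ at this step. Then $(x,t)$ is moved by at most $t$ altogether.

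After step $n$ the map on $E\times\mathbb S$ is a $\mathcal U_{1/n}$-map, in the notation of the preceding proof. Also, each point of $E$ has a neighborhood whose preimage misses $E\times\mathbb S$ or misses $E\times[1/n,1]$. By (c) we can keep these properties in the limit. □

## 5 Removing the dummy variables

**Theorem 5.1** *For every gauge $\varepsilon$ there is a homeomorphism of $E\times L^{\mathbb N}$ onto $E$, over $Y$, which is $\varepsilon$-close to the projection.*

The proof rests on two lemmas. The first is a stable parametric form of Ferry's approximation theorem [10]. We prove it by Mazur's method of nested tubes [20].

**Lemma 5.1** *There is an absolute constant $N$ with the following property. Let $P$ and $P'$ be flat, and let $u:P\to P'$ and $v:P'\to P$ be maps. Let $d$ be a pseudometric on $P'$, possibly infinite, with $d(x,x')\to0$ as $x'\to x$. Suppose that $uv$ is joined to the identity by a homotopy whose paths have diameter at most $1$. Suppose also that $vu$ is joined to the identity by a homotopy whose paths have $u$-images of diameter at most $1$. Then there is a homeomorphism $\Theta:P\times L\to P'\times L$ such that $d(u(x),x')\le N$ whenever $\Theta(x,w)=(x',w')$.*

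Proof. Regard $P$ and $P'$ as open subsets of $Y\times L$, with vector operations acting on the $L$-coordinate. We measure $d$-distances from $x\in P$ by means of $u(x)$. A map between products is *controlled* if it moves the $P$- or $P'$-coordinate by at most an absolute constant. The letter $\Lambda$ denotes finite products of copies of $L$ and $\mathbb R$ with the maximum norm. All those used below are isomorphic to $L$.

*Step 1: recording a point in a bounded coordinate.* Take a homeomorphism $\iota:L\times\mathbb R\to\mathbb S$. Let $D(x)$ be the reciprocal of the distance from $x$ to the complement of $P$, or $0$ if the complement is empty. For $x=(y,l)\in P$ and $a\in\mathbb R^2$ put

$$\nu(x,a)=\tfrac13(2+\tanh a_2)\,\iota\big(l,D(x)+\tanh a_1\big).$$

Then $\|\nu\|<1$, and $(\beta,\nu)$ is an open embedding of $P\times\mathbb R^2$ into $Y\times L$ which sends each $P\times B_r$ to a closed set. Define $\nu'$ for $P'$ in the same way.

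*Step 2: realizing a homotopy by a homeomorphism.* Let $k_s$ be the given homotopy, with $k_0=\mathrm{id}$ and $k_1=vu$, extended constantly for $s\le0$ and $s\ge1$. Let $w:P\to\Lambda$ be continuous with $\|w\|\le1$. We construct a controlled homeomorphism $H$ of $P\times\Lambda\times(L\times\mathbb R)$ which moves the vector coordinates by at most $1$ and satisfies

$$H(x,0,0)=(vu(x),\,w(x),\,e(x)),\qquad e(x)=(\nu(x,0),1). \tag{12}$$

Choose a continuous $\eta>0$ such that, for $\|z\|\le\eta(\xi)$ and all $s$, the point $k_s(\xi)+z$ lies in $P$ within distance $1$ of $k_s(\xi)$. First translate the vector coordinates by $(w(x),\nu(x,0),0)$. Next, at a point $(x,b,l,s)$ with $l=\nu(\xi,a)$ and $\beta(\xi)=\beta(x)$, put

$$z=x-k_s(\xi),\qquad s'=s+\big(1-\|a\|-\|z\|/\eta(\xi)\big)_+\,(1-|s|/2)_+,$$

and send this point to $(k_{s'}(\xi)+z,b,l,s')$. Leave all other points fixed.

This second map preserves $(\xi,a,z)$, and $s\mapsto s'$ is a homeomorphism of $\mathbb R$ with slopes in $[\frac12,\frac32]$. The map is the identity outside the closed set on which $\|a\|\le1$. Hence it is a homeomorphism, and the composition $H$ satisfies (12). The same construction applies to $P'$ and $uv$, giving $H'$ and $e'$.

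*Step 3: nested tubes.* A *tube* is a controlled open embedding $P'\times\Lambda'\to P\times\Lambda$ which sends each $P'\times B_r$ to a closed set with bounded $\Lambda$-coordinate. Multiplying a tube by an identity map, or composing it with the homeomorphisms of Step 2 or their inverses, gives a tube.

For a small continuous $\eta_0>0$, the formula

$$\tau_0(x',l,a)=\Big(v(x')+\frac{\eta_0(x')\,l}{1+\|l\|},\ \nu'(x',a)\Big)$$

defines a tube. Take $H$ for $w(x)=\nu'(u(x),0)$, and put $\tau_1=H^{-1}(\tau_0\times\mathrm{id})$. By (12), $\tau_1(u(x),w_1(x))=(x,0)$, where $w_1(x)=(0,e(x))$. So there is a continuous $\eta_1>0$ such that $\tau_1(P'\times B_2)$ contains all $(x,w)$ with $\|w\|\le\eta_1(x)$.

Take $H'$ for the function $w_1\circ v$, and put $\tau_2=(\tau_1\times\mathrm{id})H'$. Then $\tau_2(x',0)=(v(x'),0,e'(x'))$. Finally, compose $\tau_2$ with $(x,w,\tilde w)\mapsto(x,2w/\eta_1(x),\tilde w/2)$.

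We use the resulting controlled embedding to regard $T'=P'\times\Lambda'$ as an open subset of $T=P\times\Lambda$. Write $T_r=P\times B_r$ and $T'_r=P'\times B_r$. By construction $T_0'\subset T_{1/2}$ and $T_2\subset T_5'$. Moreover, $T_6'$ is closed in $T$ and lies in $\{\|w\|\le r(x)\}$ for some continuous $r\ge2$. After a radial change of coordinates in $T'$, depending on $x'$, we have

$$T_2'\subset T_1,\qquad T_2\subset T_4',\qquad T_5'\subset\{\|w\|\le r(x)\},\qquad T_5'\text{ is closed in }T.$$

*Step 4: stretching.* Let $a$ be a homeomorphism of $T$ which is radial in the coordinates of $T'$, doubles vectors on $T_2'$, and is the identity outside $T_5'$. Let $b$ be a homeomorphism which is radial in the coordinates of $T$, is the identity on $T_1$, and multiplies $w$ by $r(x)$ when $\|w\|\ge2$. Put $c=ba$. On $T_1'$ the map $c$ is the doubling of $T'$, and

$$c(T_1')=T_2',\qquad c^2(T_1')=b(T_4')\supset b(T_2)\supset T_5'.$$

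The increasing sets $c^n(T_1')$ cover $T$. Indeed, a point outside their union has its whole backward orbit outside the union. There $c^{-1}=b^{-1}$, but every backward orbit of $b$ enters $b(T_2)$.

It follows that the maps $(x',w')\mapsto c^n(x',2^{-n}w')$, defined on $T'_{2^n}$, fit together into a homeomorphism of $T'$ onto $T$. Along an orbit starting in $T_1'$, the map $c$ preserves $x'$ while the orbit is in $T_1'$, and preserves $x$ once it has left $c^2(T_1')$. There are at most two other steps, and each is controlled. So this homeomorphism is controlled, and its inverse gives $\Theta$. □

Call a map into $E$ *standard* if it is the first component of a homeomorphism onto $E\times L$.

**Lemma 5.2** *Let $\mathcal V$ be an open cover of $Z=E\times L$. The projection $Z\times L\to E$ can be approximated, within any gauge, by a standard map $p$ with the following property: each point of $E$ has a neighborhood $O$ such that the projection of $p^{-1}(O)$ to $Z$ lies in one member of $\mathcal V$.*

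Proof. Let $\pi:Z\to E$ be the projection. We first show that, given a compatible metric $d$ on $Z$ and a sufficiently small gauge $\varepsilon$, there are maps $\rho:E\to Z$ and $\chi:Z\to E$ such that

(i) $\|\pi\rho(x)-x\|\le4\varepsilon(x)$ for all $x$;

(ii) $d(\rho\chi(\zeta),\zeta)\le5$ for all $\zeta$;

(iii) $\chi\rho$ is joined to the identity by a homotopy whose paths have $\rho$-images of diameter at most $12$.

*The radial coordinate.* By (T3), identify $Z$ with $E\times\mathbb B$. After a radial change of coordinates depending on $x$, each $\{x\}\times\frac12\mathbb B$ has diameter at most $1$. Let $\varepsilon$ be so small that $d((x',0),(x,0))\le1$ when $\|x'-x\|\le20\varepsilon(x)$.

For $z=(x,w)\in E\times\mathbb S$ write $tz=(x,tw)$. Choose a continuous $c(z)>0$ such that $d(tz,t'z)\le1$ for $t,t'\in[\frac12,1]$ with $|t-t'|\le c(z)$. Put

$$\Gamma(z,s)=\min\{1,\tfrac12+c(z)(s-5)_+\}\,z,\qquad s\in[0,\infty].$$

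Then $d(\Gamma(z,s),\Gamma(z,s'))\le|s-s'|+1$ for finite $s,s'$.

Take $j$ and $F$ from Lemma 4.2, and let $\Sigma$ be the image of $j$. Extend $j^{-1}$ to a map $\psi:E\to E\times\mathbb S$ with $\|\pi\psi(x)-x\|\le4\varepsilon(x)$. For the first component use (b), and for the second use (T2) and (T3). Then $r=j\psi$ is a retraction onto $\Sigma$, and $\|r(x)-x\|\le6\varepsilon(x)$.

*Levels around $\Sigma$.* We choose gauges $\varepsilon_0\le\varepsilon$ and $\varepsilon_{k+1}\le\varepsilon_k/10$. We define $\varepsilon_s$ for real $s$ by linear interpolation, and put $\varepsilon_\infty=0$ and $G(x,s)=F(x,\varepsilon_s(x))$. Choose $\varepsilon_0$ so that

$$\|x'-x\|\le\varepsilon_0(x)\quad\Longrightarrow\quad d\big(\Gamma(\psi(x'),s),\Gamma(\psi(x),s)\big)\le1\ \text{ for all }s. \tag{13}$$

Suppose that $\varepsilon_0,\dots,\varepsilon_k$ have been chosen. The closure of $G(E\times[0,k])$ misses $\Sigma$. For if $F(x_l,t_l)\to x\in\Sigma$ with $t_l\ge\varepsilon_k(x_l)$, then Lemma 4.2 gives $t_l\to0$ and $x_l\to x$, which contradicts $\varepsilon_k(x)>0$. The closed set $\{x:\|r(x)-x\|\ge\varepsilon_k(x)/10\}$ also misses $\Sigma$. Choose $\varepsilon_{k+1}$ smaller than $\operatorname{dist}(\cdot,\Sigma)$ on both sets.

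Define a continuous function $\ell:E\to[0,\infty]$ by $\varepsilon_{\ell(x)}(x)=\min\{\varepsilon_0(x),\operatorname{dist}(x,\Sigma)\}$. For $2\le s<\infty$ our choices give

$$\ell(G(x,s))\le s+2, \tag{14}$$

$$\ell(x)\ge s\quad\Longrightarrow\quad\|r(x)-x\|\le\varepsilon_{s-2}(x)/10. \tag{15}$$

Since $\varepsilon_{s+1}\le\varepsilon_s/10$, we also have

$$\ell(x)\ge s,\ \ \|x'-x\|\le\varepsilon_s(x)\quad\Longrightarrow\quad\ell(x')\ge s-1, \tag{16}$$

$$\ell(x)\le s,\ \ \|x'-x\|\le\varepsilon_{s+1}(x)\quad\Longrightarrow\quad\ell(x')\le s+1. \tag{17}$$

*The maps $\rho$ and $\chi$.* Put $\rho(x)=\Gamma(\psi(x),\ell(x))$. Then (i) holds. Extend $w\mapsto w/\|w\|$ from $\{\frac12\le\|w\|\le1\}$ to a continuous function $\theta:\mathbb B\to\mathbb S$. For $\zeta=(x,w)\in Z$ put

$$z=(x,\theta(w)),\qquad s=5+(\|w\|-\tfrac12)_+/c(z),\qquad\chi(\zeta)=G(j(z),s).$$

Here $d(\Gamma(z,s),\zeta)\le1$. By (14) and (16), $|\ell(\chi(\zeta))-s|\le2$. Together with (13), this proves (ii).

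We have $\chi\rho(x)=G(r(x),\bar s)$, where $\bar s$ is the point of $[5,\,5+1/(2c(\psi(x)))]$ nearest to $\ell(x)$. Join $x$ to this point in two stages. First follow $G(x,s)$ as $s$ decreases from $\infty$ to $\bar s$. Then follow $G([x,r(x)]_t,\bar s)$ for $0\le t\le1$. Let $x'$ be any point of this path.

If $\ell(x)\le\bar s$, then $\ell(x')\le\bar s+3$ by (14) and (17). If $\ell(x)>\bar s$, then $\Gamma(\psi(x),\cdot)$ is constant on $[\bar s,\infty]$.

Suppose that $\ell(x)\ge5$, so that $\ell(x)\ge\bar s$. By (5) and (15), $\|x'-x\|\le\varepsilon_{\bar s-2}(x)$. Hence $\ell(x')\ge\bar s-3$ by (16). With (13) and the preceding paragraph, we get $d(\rho(x'),\rho(x))\le5$.

Suppose that $\ell(x)<5$. Then $\bar s=5$ and $\ell(x')\le8$, so $\rho(x')$ lies within distance $5$ of $(\pi\psi(x'),0)$. Also $\|x'-x\|\le14\varepsilon(x)$, so $\|\pi\psi(x')-x\|\le20\varepsilon(x)$. Hence $d(\rho(x'),(x,0))\le6$. This proves (iii).

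*Conclusion.* Refine $\mathcal V$ so that the $\pi$-images of its members are small compared with the prescribed gauge. By (T2), choose a compatible metric $d_1$ on $Z$ such that each set of $d_1$-diameter at most $2N+1$ lies in a member of $\mathcal V$. Fix an open embedding of $Z$ into $Y\times L$. Choose $d$ so that each set of $d$-diameter at most $12$ lies in a subset of $Z$ which is convex in these coordinates and has $d_1$-diameter at most $1$.

Put $u(x,w)=\rho(x)$ on $E\times L$ and $v=(\chi,0)$ on $Z$. These maps satisfy the hypotheses of Lemma 5.1 for $d_1$. For $uv$ use (ii) and straight segments. For $vu$ first contract $L$ and then use (iii).

Let $p:Z\times L\to E$ be the $E$-component of $\Theta^{-1}$. It is standard, and $d_1(\rho(p(\zeta,w)),\zeta)\le N$. Any neighborhood $O$ for which $\rho(O)$ has $d_1$-diameter at most $1$ has the required property. By (i), $p$ is as close to the projection as required, provided that $\varepsilon$ is small. □

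Proof of Theorem 5.1. Give the spaces $Z_n=E\times L^n$ complete compatible metrics for which the projections $Z_{n+1}\to Z_n$ are nonexpansive. Start with the projection $p_1:Z_1\to E$. Given a standard map $p_n:Z_n\to E$, Lemma 5.2 gives a standard map $p_{n+1}:Z_{n+1}\to E$ arbitrarily close to it. We can arrange that each point of $E$ has a neighborhood whose preimage under $p_{n+1}$ projects to a set of diameter at most $1/n$ in $Z_n$.

Regard all the $p_n$ as maps on $E\times L^{\mathbb N}$. By (c), we can make them converge to a map $p$ which is $\varepsilon$-close to the projection and retains all these properties. If $p(q_l)$ converges in $E$, then $q_l$ is a Cauchy sequence in each $Z_n$. So $p$ is a closed embedding. Its image is dense, since it is a uniform limit of surjections. Hence it is onto. □

Proof of Theorem 1.2. Put $\omega(x)=\|g(x)\|$ and $E=\{\omega>0\}$. Write $E_f$ and $E_A$ for this set regarded over $Y$ through $f$ and through $A$. Everything proved above applies to both, because $A$ itself satisfies (1).

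Let $d(x,x')$ be the infimum of $\int\|dz\|/\omega(z)$ over polygonal paths from $x$ to $x'$ in $E$. The function $\omega$ is $\delta$-Lipschitz. Integration along a segment, and Gronwall's inequality, give respectively

$$\|x'-x\|\le10\,\omega(x)\ \Longrightarrow\ x'\in E,\ d(x,x')\le20;\qquad d(x,x')<n\ \Longrightarrow\ \|x'-x\|\le ne^{\delta n}\omega(x). \tag{18}$$

Define $u(x)=R(Ax,x)$ and $v(x)=x+\sigma(g(x))$. They move $x$ by at most $2\omega(x)$, and they are maps $u:E_A\to E_f$ and $v:E_f\to E_A$ over $Y$. Join $x$ to $vu(x)$ by a segment, and join $x$ to $uv(x)$ by the path $[x,uv(x)]_\theta$. By (5), both paths stay within $10\,\omega(x)$ of $x$.

By (18), Lemma 5.1 applies to $u\times\mathrm{id}$ and $v\times\mathrm{id}$ on the flat spaces $E_A\times L$ and $E_f\times L$, with the pseudometric $d/80$. After multiplying by further copies of $L$, we get a homeomorphism

$$\Theta:E_A\times L^{\mathbb N}\to E_f\times L^{\mathbb N}$$

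over $Y$ which moves the first coordinate by a $d$-distance of at most $80N+20$.

Let $\Psi_A$ and $\Psi_f$ be the homeomorphisms of Theorem 5.1 for a gauge $\varepsilon\le\omega$. Put $h=\Psi_f\Theta\Psi_A^{-1}$. This is a homeomorphism of $E$ with $f\circ h=A$ and $d(x,h(x))\le80N+60$. By (18) and the symmetry of $d$, we have $\|h^{\pm1}(x)-x\|\le C\omega(x)$ with an absolute constant $C$.

On $X\setminus E$, where $f=A$, let $h$ be the identity. The last estimate shows that $h$ and $h^{-1}$ are continuous at the boundary of $E$. Returning to the original norm of $Y$, we obtain (2). □

The number $10^{-3}$ has not been optimized. We do not know whether Theorem 1.2 holds in the whole range $M\delta<1$ of the Graves theorem, with $C$ depending on $M\delta$. This question does not affect Theorem 1.3.
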